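# Rank Deficiency in Regression on Fixed-Cardinality Subsets: Coverage Lower Bounds and Their Range of Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centered regression model with interactions of order at most $D$ on the $k$-subsets of $d$ items has $\binom dD-1$ parameters. Biau (2026) bounds the minimax risk from below using the expected fraction of these parameters that a uniform random design leaves unidentified, but evaluates this fraction only for the saturated model. We bound it at every order, using the sample size and the number of uncovered $D$-sets, and then study when the bound is attained. Fix $D$, let $d\to\infty$, and let $k$ vary arbitrarily subject to $m=\min(k,d-k)\ge D$. With high probability, our bound equals the rank deficiency at all sample sizes at which a $D$-set is covered on average at least $(\frac12+\varepsilon)\log\binom dD$ times. If $\binom mD$ exceeds this level, equality holds at every sample size. For $m>D$, explicit unidentified functions show that the constant $\frac12$ cannot be lowered. As a consequence, with high probability the model becomes identifiable at the very observation at which dimension and coverage first permit it.

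**Keywords.** Fixed-cardinality subsets; identifiability; rank deficiency; inclusion matrix; hitting time; random design.

## 1 Introduction

Suppose that a laboratory tests random mixtures drawn from one hundred ingredients, and models the centered response by main effects and pairwise interactions. The model has 4,949 parameters, so at least 4,949 tests are needed. If each mixture has four ingredients, about twelve pairs will typically be absent from all of these tests, and their effects cannot be separated. With five ingredients, the expected number of absent pairs is about 0.2. The design could still be singular for less visible reasons. We ask whether such reasons ever matter.

The setting is that of Biau (2026). The inputs $S_1,\dots,S_n$ are independent uniform $k$-subsets of $[d]$, and $m=\min(k,d-k)$. The space $W_D$ of centered functions of interaction order at most $D$ has dimension $p_D=\binom dD-1$. Let $\Delta_n$ be the dimension of the subspace of $W_D$ that vanishes at every sampled input. The normalized mean $\rho_{D,n}=\mathbb E\Delta_n/p_D$ is the design term in Biau's minimax bounds. He computes it for $D=m$. For $D<m$, he proves that

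$$\rho_{D,n}\ge(1-n/p_D)_+, \tag{1}$$

and that $\Delta_n=0$ with high probability once $n$ is a large multiple of $p_D\log(2p_D)$.

**Dimension and coverage.** Assume that $k\le d/2$, and call a $D$-set *covered* if some $S_j$ contains it. If $M_n$ is the number of uncovered $D$-sets, then

$$\Delta_n\ge\Delta_n^0:=\max\{p_D-n,\ M_n-1,\ 0\}. \tag{2}$$

Our main result says that, for fixed $D$ and $d\to\infty$, this inequality is eventually an equality. Put

$$p=\binom dD,\qquad L=\binom mD,\qquad \lambda_n=\frac{nL}{p},$$

so that $\lambda_n$ is the mean number of observations covering a given $D$-set. With high probability, equality holds in (2) simultaneously for all $n$ with $\lambda_n\ge(\frac12+\varepsilon)\log p$. Polynomially many $D$-sets may still be uncovered at that stage. If $m>D$, $n\ge p_D$ and $\lambda_n\le(\frac12-\varepsilon)\log p$, equality fails with high probability.

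**The sample size needed for identification.** It follows that the first sample size at which $W_D$ is identified equals, with high probability,

$$\max\bigl\{p_D,\ \min\{n:M_n\le1\}\bigr\}.$$

Exactly $p_D$ observations suffice with high probability if and only if $L-\log p\to\infty$. For pairwise interactions, this transition takes place at $m\sim2\sqrt{\log d}$.

**Contributions and scope.** The lower bounds are nonasymptotic and hold for every $D\le m$. Their sharpness is proved for fixed $D$, with no condition on how $k$ depends on $d$ other than $m\ge D$. We also show that $\mathbb E\Delta_n=(1+o(1))\mathbb E\Delta_n^0+o(1)$ whenever $L+\lambda_n\to\infty$. These results concern identification, and they do not bound the condition number of the design.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the lower bounds, Section 5 establishes their sharpness, and Section 6 lists what remains open. Proofs are in the Supplementary Material.

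## 2 Related work

**Additive models and sparse incidence matrices.** For $D=1$, the design is described by the incidence matrix of a random hypergraph. Cooper et al. (2019) obtain its asymptotic rank and a hitting-time theorem over $\mathbb F_2$, for fixed $k\ge3$. Ferber et al. (2022) prove that the square matrix is nonsingular with high probability when $m\ge(1+\varepsilon)\log d$, and suggest that $m-\log d\to\infty$ should suffice. Vojnović and Wang (2026) use the order of the full-rank threshold to study the hypergraph $\beta$-model. For adjacency matrices of random graphs, Costello and Vu (2008) show that isolated vertices account for the whole kernel above half the connectivity threshold. Our constant $\frac12$ has the same origin.

**Higher inclusion matrices and random tensors.** The rank of the complete inclusion matrix is due to Gottlieb (1966) over $\mathbb R$ and to Wilson (1990) modulo a prime. For random submatrices with $k$ fixed, Grosu et al. (2014) sketch a full-rank bound within a logarithmic factor of the coverage threshold. On the unconstrained Boolean cube, Abbe et al. (2015) prove that almost the maximal number of random monomial vectors are independent. Luh (2026) reaches the exact dimension for every fixed degree, answering a question of Baldi and Vershynin (2019). Coverage is not an obstruction on the uniform cube. On fixed-cardinality subsets, it competes with dimension. We are not aware of an earlier exact rank formula for the random design when $2\le D<m$.

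**Sources of the methods.** We count kernel vectors modulo a prime, as in Wood (2019), and treat short row dependencies separately, as in Ferber et al. (2022). The count of sparse vectors is inspired by the cocycle counts of Linial and Meshulam (2006) and Meshulam and Wallach (2009). The first step of Lemma B.1 is a version of the slice distance lemma of Amireddy et al. (2025). Counting biased polynomials through their derivatives is an idea of Kaufman et al. (2012). We prove the versions that we need.

## 3 Model and inclusion matrix

### 3.1 Statistical experiment

We observe $Y_j=f(S_j)+\varepsilon_j$ for $1\le j\le n$, with noise independent of the design. Norms refer to the uniform law on $k$-subsets, and $S$ denotes a subset with this law. All sample sizes are coupled through one infinite sequence $S_1,S_2,\dots$.

Let $1\le D\le m$. The space $W_D$ consists of the mean-zero functions given by polynomials of degree at most $D$ in the membership indicators. Complementation preserves this description, so **we assume from now on that $k=m\le d/2$**. When $k>d/2$, coverage is to be read in terms of the complements of the $S_j$.

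### 3.2 Coefficients and coverage

For a vector $a$ indexed by the $D$-subsets of $[d]$, write

$$f_a(S)=\sum_{T\subseteq S,\ |T|=D}a_T .$$

By Gottlieb's theorem, $a\mapsto f_a$ is a bijection onto the functions of degree at most $D$ (see Biau, 2026, Section 3.2). Each $D$-set lies in $S$ with probability $\theta=L/p\le1/2$, so $f_a$ is centered exactly when $\sum_Ta_T=0$. Therefore

$$\Delta_n=\dim\Bigl\{a\in\mathbb R^p:\ \sum_Ta_T=0,\ \ f_a(S_1)=\dots=f_a(S_n)=0\Bigr\}. \tag{3}$$

We write $\mu_n=pe^{-\lambda_n}$. The phrase *with high probability* means with probability tending to one as $d\to\infty$.

## 4 Lower bounds

Besides uncovered sets, there is a second local obstruction when $D<m$. If two $D$-sets occur in the same observation and in no other, the data reveal the sum of their coefficients but not the difference. To count such pairs, attach to each $k$-set its first two $D$-subsets in lexicographic order. Call an index $j\le n$ *solitary* if no other observation covers either of the two sets attached to $S_j$. Let $Z_n$ be the number of solitary indices.

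**Proposition 4.1 (Coverage lower bounds).** *Inequality (2) holds for every design. If $D<m$ and $n\ge1$, then also $\Delta_n\ge(M_n-1)_++Z_n$, and*

$$p_D\,\rho_{D,n}\ge\mathbb E(M_n-1)_++n(1-2\theta)^{n-1}. \tag{4}$$

Proposition 6.3 of Biau (2026) states that the minimax risk over the Johnson–Sobolev ellipsoid of order $s$ and budget $B$ is at least $B\gamma_{D,d}^{-s}\rho_{D,n}$, where $\gamma_{D,d}=D(d-D+1)/d$. Since $\mathbb EM_n=p(1-\theta)^n$, inequality (4) makes that bound explicit for $n\ge p_D$, where (1) gives nothing. Rank deficiency also limits any guarantee that is free of the signal size.

**Proposition 4.2 (Failure probability).** *For every $r>0$ and every noise law,*

$$\inf_{\widehat f}\sup_{f\in W_D}\mathbb P_f\bigl(\|\widehat f-f\|_2>r\bigr)\ge\mathbb P(\Delta_n>0).$$

*Equality holds for noiseless observations.*

## 5 Sharpness of the coverage bound

Throughout this section, $D\ge1$ is fixed, $d\to\infty$, and $k=k_d$ is any sequence with $m\ge D$.

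### 5.1 Expected rank deficiency

**Theorem 5.1 (Mean deficiency).** *If $n=n_d$ satisfies $L+\lambda_n\to\infty$, then*

$$p_D\,\rho_{D,n}=(1+o(1))\,\mathbb E\Delta_n^0+o(1). \tag{5}$$

*If moreover $n\ge p/2$, then*

$$0\le\mathbb E(\Delta_n-\Delta_n^0)=o\bigl(1+p\lambda_n^3e^{-2\lambda_n}\bigr). \tag{6}$$

For $D=m$, Biau's exact formula reads $p_m\rho_{m,n}=\mathbb E(M_n-1)_+$. The theorem extends it asymptotically to every fixed order, once the dimension constraint is included. For example, $\rho_{D,n}\sim e^{-\lambda_n}$ if $n\ge p_D$ and both $\lambda_n$ and $\mu_n$ diverge.

For $m>D$ and $n\ge p_D$, inequality (4) shows that the exponent $2\lambda_n$ in (6) is optimal. It also shows that (5) fails if $L$ and $\lambda_n$ both stay bounded.

### 5.2 The exact rank

**Theorem 5.2 (Range of exactness).** *Fix $0<\varepsilon<1/2$. Each of the following holds with high probability.*

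1. *We have $\Delta_n=\Delta_n^0$ simultaneously for all $n$ with $\lambda_n\ge(\frac12+\varepsilon)\log p$.*
2. *If $L\ge(\frac12+\varepsilon)\log p$, then $\Delta_n=\Delta_n^0$ simultaneously for all $n\ge0$.*
3. *If $m>D$, and $n=n_d\ge p_D$ satisfies $\lambda_n\le(\frac12-\varepsilon)\log p$, then $\Delta_n>\Delta_n^0$.*

Taking $n=p_D$ in part 3 shows that the constant in part 2 is optimal as well.

The proof reduces (3) modulo a slowly growing prime $q$. Vectors for which $f_a(S)$ is rarely nonzero are handled by a count of forests. The remaining vectors contribute $O(q^{(p_D-n)_+})$ solutions on average. One additional dimension would multiply the number of solutions by $q$, which is too much. A martingale inequality makes this argument simultaneous in $n$.

### 5.3 The identification time

Define $\tau=\min\{n:\Delta_n=0\}$ and $\tau_{\rm cov}=\min\{n:M_n\le1\}$.

**Corollary 5.3 (Identification time).**

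1. *With high probability, $\tau=\max\{p_D,\tau_{\rm cov}\}$.*
2. *Uniformly over $n\ge p_D$, we have $\mathbb P(\Delta_n=0)=(1+\mu_n)e^{-\mu_n}+o(1)$.*
3. *The following three statements are equivalent: $L-\log p\to\infty$; $\tau=p_D$ with high probability; and $\sup_n\{p_D\rho_{D,n}-(p_D-n)_+\}\to0$.*

Part 2 gives the asymptotic value of the noiseless minimax failure probability in Proposition 4.2. Part 3 says exactly when (1) is sharp to within a vanishing number of dimensions.

**Remark 5.4.** The proofs apply equally without the centering constraint, with $p$ in place of $p_D$ and $M_n$ in place of $M_n-1$. The probability in part 2 then becomes $e^{-\mu_n}+o(1)$ for $n\ge p$. Thus the square inclusion matrix of $D$-sets in $\binom dD$ random $k$-sets is nonsingular with high probability if and only if $\binom mD-\log\binom dD\to\infty$.

## 6 Discussion

At a fixed interaction order, dimension and coverage determine the rank of the random design well before the model becomes identifiable. Up to the error terms in (5), no improvement of the coverage bound is possible when $L+\lambda_n\to\infty$.

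Three questions are left open. We have not treated orders $D$ that grow with $d$. We have not evaluated $\rho_{D,n}$ when $m$ is bounded and $n$ is proportional to $p_D$. Finally, the additive $o(1)$ in (5) leaves the decay of $\rho_{D,n}$ far beyond the identification time undetermined. Our results also leave untouched the factor $\gamma_{m,d}^s$ between Biau's upper and lower risk bounds.

## References

Abbe, E., Shpilka, A., and Wigderson, A. (2015). Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory*, 61.

Amireddy, P., Behera, A. R., Paraashar, M., Srinivasan, S., and Sudan, M. (2025). Low degree local correction over the Boolean cube. In *Proc. SODA*.

Baldi, P. and Vershynin, R. (2019). Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM J. Math. Data Sci.*, 1.

Biau, G. (2026). Nonparametric regression on fixed-cardinality subsets: Minimax risk and random-design effects. arXiv:2609.15592.

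Cooper, C., Frieze, A., and Pegden, W. (2019). On the rank of a random binary matrix. *Electron. J. Combin.*, 26.

Costello, K. P. and Vu, V. H. (2008). The rank of random graphs. *Random Structures Algorithms*, 33.

Ferber, A., Kwan, M., and Sauermann, L. (2022). Singularity of sparse random matrices: Simple proofs. *Combin. Probab. Comput.*, 31.

Gottlieb, D. H. (1966). A certain class of incidence matrices. *Proc. Amer. Math. Soc.*, 17.

Grosu, C., Person, Y., and Szabó, T. (2014). On the rank of higher inclusion matrices. *J. London Math. Soc.*, 90.

Kaufman, T., Lovett, S., and Porat, E. (2012). Weight distribution and list-decoding size of Reed–Muller codes. *IEEE Trans. Inform. Theory*, 58.

Linial, N. and Meshulam, R. (2006). Homological connectivity of random 2-complexes. *Combinatorica*, 26.

Luh, K. (2026). Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.

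Meshulam, R. and Wallach, N. (2009). Homological connectivity of random $k$-dimensional complexes. *Random Structures Algorithms*, 34.

Vojnović, M. and Wang, Y. (2026). On maximum likelihood estimation in the $\beta$-model for random hypergraphs. arXiv:2610.34443.

Wilson, R. M. (1990). A diagonal form for the incidence matrices of $t$-subsets vs. $k$-subsets. *European J. Combin.*, 11.

Wood, M. M. (2019). Random integral matrices and the Cohen–Lenstra heuristics. *Amer. J. Math.*, 141.

# Supplementary Material

Put $\alpha=k/d\le1/2$. For $D$-sets $T$ and $T'$,

$$\mathbb P(T'\subseteq S\mid T\subseteq S)\le\alpha^{|T'\setminus T|}. \tag{7}$$

Hence, for any $j$ distinct $D$-sets, Bonferroni's inequalities give

$$j\theta-\tbinom j2\alpha\theta\le\mathbb P(S\text{ contains at least one of them})\le j\theta. \tag{8}$$

Positive constants $c,C$ may depend on $D$ and may change between occurrences. Asymptotic inequalities are asserted for large $d$, and we pass to subsequences when distinguishing cases.

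## A Proofs of the lower bounds

### A.1 Proof of Proposition 4.1

The system (3) has $n+1$ equations in $p$ unknowns, so $\Delta_n\ge p_D-n$. Every sum-zero vector supported on uncovered sets is a solution, and these vectors form a space of dimension $(M_n-1)_+$.

A solitary index with attached sets $T,T'$ gives one more solution, with $a_T=1$, $a_{T'}=-1$ and all other entries zero. These solutions have pairwise disjoint supports, consisting of covered sets. Thus $\Delta_n\ge(M_n-1)_++Z_n$. Conditioning on $S_j$ and using (8) gives $\mathbb EZ_n\ge n(1-2\theta)^{n-1}$. ∎

### A.2 Proof of Proposition 4.2

Draw $f$ from the isotropic Gaussian law on $W_D$ with coordinate variance $t^2$. When $\Delta_n>0$, choose a unit function $v\in W_D$ that vanishes on the sample and depends only on the design.

Given the design, $\langle f,v\rangle$ has law $N(0,t^2)$ and is independent of the responses. The conditional probability of $|\langle\widehat f-f,v\rangle|\le r$ is therefore at most $r/t$. Letting $t\to\infty$ proves the bound. Without noise, least squares recovers $f$ whenever $\Delta_n=0$. ∎

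## B Kernel vectors modulo a prime

### B.1 Setting and weights

Throughout Section B, assume that

$$d\to\infty,\qquad n\ge p/2,\qquad\lambda:=\lambda_n\to\infty.$$

Then $L\le2\lambda$ and $k^D\le D^DL\le C\lambda$. By Chebyshev's estimates, the product of the primes in $(\log\lambda,C\log\lambda]$ exceeds $\lambda^2$ for a suitable $C$. We can therefore fix a prime $q$ such that

$$q\to\infty,\qquad q=O(\log\lambda),\qquad q\nmid k(k-1)\cdots(k-D+1). \tag{9}$$

Only these properties of $q$ are used, so the same prime serves for all sample sizes in $[n,2n]$.

Coefficient vectors now lie in $\mathbb F_q^p$. Let $\mathcal W$ be the hyperplane $\sum_Ta_T=0$, and let

$$K_n=\{a\in\mathcal W:f_a(S_j)=0\text{ for all }j\le n\}.$$

Reduction modulo $q$ cannot increase the rank of an integer matrix, so $|K_n|\ge q^{\Delta_n}$. Define the *weight* $w(a)=\mathbb P\{f_a(S)\ne0\}$, and set

$$\delta=\frac{4^{-D}}{3D},\qquad\delta'=4^{-D}\delta.$$

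**Lemma B.1 (Weights).** *If $\operatorname{supp}b\subseteq\operatorname{supp}a$, then $w(b)\le4^Dw(a)$. Moreover,*

$$w(a)\ge\delta\min\{1,\ k|\operatorname{supp}a|/p\}.$$

*Proof.* First take a ground set of size $2k$. We claim that, under the divisibility condition in (9), $a\ne0$ implies that $f_a$ is nonzero on at least $\binom{2k-2D}{k-D}$ subsets. We use induction on $D$.

If $a$ is constant, which includes the case $D=0$, then $f_a$ is a nonzero constant because $q\nmid\binom kD$. Otherwise $a$ takes different values on two $D$-sets that differ by the exchange of two items $u,v$. The vector $a'_A=a_{A\cup\{u\}}-a_{A\cup\{v\}}$, indexed by the $(D-1)$-subsets of the other $2k-2$ items, is then nonzero. For every $(k-1)$-subset $R$ of these items,

$$f_a(R\cup\{u\})-f_a(R\cup\{v\})=f_{a'}(R).$$

Each $R$ with $f_{a'}(R)\ne0$ thus yields a different subset on which $f_a\ne0$. The induction hypothesis for $(k-1,D-1)$ proves the claim.

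Now draw a uniform $2k$-subset $Q$ of $[d]$, and draw $S$ uniformly inside $Q$. Since $\binom{2k-2D}{k-D}\ge4^{-D}\binom{2k}k$, the claim gives

$$w(a)\ge4^{-D}\,\mathbb P(Q\text{ contains a member of }\operatorname{supp}a).$$

The last probability is at least $w(b)$, which proves the first assertion.

For the second, put $x=|\operatorname{supp}a|/p$ and choose $r=\lfloor2k/D\rfloor\ge k/D$ disjoint $D$-subsets of $Q$ uniformly at random. Each belongs to $\operatorname{supp}a$ with probability $x$. Any two do so with probability at most $2x^2$, because $\binom{d-D}D\ge p/2$. By the second moment inequality, at least one does with probability at least $rx/(1+2rx)\ge\frac13\min\{1,rx\}$. ∎

### B.2 Vectors of small weight

Let $X_n$ be the number of vectors $a\in\mathbb F_q^p$ such that

- $w(a)<\delta$;
- $f_a(S_j)=0$ for all $j\le n$;
- every member of $\operatorname{supp}a$ is covered by $S_1,\dots,S_n$.

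The zero vector is included, so $X_n\ge1$.

**Lemma B.2 (Small weights).** *We have $\log\mathbb EX_n=o(1+p\lambda^3e^{-2\lambda})$.*

*Proof.* Fix $a$ with $w(a)<\delta$, and let $H$ be its support. Call a set $A$ with $0\le|A|<D$ *crowded* if it lies in at least $\lambda^{-3}d^{D-|A|}$ members of $H$. A member of $H$ is *heavy* if it contains a crowded set, and *light* otherwise. Let $r_1$ and $r_2$ be the numbers of light and heavy members. Let $b$ be the vector that agrees with $a$ on the heavy members and vanishes elsewhere.

*Step 1: the weight.* If $T$ is light, (7) gives

$$\mathbb P(S\text{ contains another member of }H\mid T\subseteq S)\le\sum_{A\subsetneq T}\lambda^{-3}(d\alpha)^{D-|A|}\le\frac{2^Dk^D}{\lambda^3}\le\frac1{2\lambda}.$$

Consider two disjoint events, each of which implies $f_a(S)\ne0$. In the first, $S$ contains a light member and no other member of $H$. This has probability at least $r_1\theta(1-\frac1{2\lambda})$. In the second, $f_b(S)\ne0$ and $S$ contains no light member. This has probability at least $w(b)-r_1\theta/(2\lambda)$. Hence

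$$w(a)\ge w(b)+r_1\theta(1-1/\lambda).$$

In particular $w(b)<\delta$, and Lemma B.1 gives $w(b)\ge\delta kr_2/p$. Since $nk/p\ge\lambda/k^{D-1}\ge c\lambda^{1/D}$, we obtain

$$nw(a)\ge(\lambda-1)r_1+c\lambda^{1/D}r_2. \tag{10}$$

*Step 2: the heavy part.* We claim that, for a given $r_2$, at most $\lambda^{Cr_2}$ vectors $b$ can arise. If $\lambda^3\ge\sqrt d$, the bound $(qp)^{r_2}$ suffices.

Otherwise, note that every member containing a crowded set is heavy. Double counting gives

$$\sum_{A\text{ crowded}}d^{D-|A|}\le2^D\lambda^3r_2 .$$

There are thus at most $2^Dr_2/\sqrt d$ crowded sets, and their family can be chosen in at most $e^{r_2}$ ways. Given this family, the heavy members lie in a known collection of at most $2^D\lambda^3r_2$ sets. They and their coefficients can be chosen in at most $(e2^D\lambda^3q)^{r_2}$ ways. This proves the claim.

*Step 3: a certificate for the light part.* Suppose that $a$ is counted by $X_n$. Group the light members according to the first observation that covers them.

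If a group is a singleton $\{T\}$, its observation $S_j$ must contain another member of $H$, since otherwise $f_a(S_j)=a_T\ne0$. That member is either heavy or first covered at an earlier time. Choose one such member and call it the parent $T^*$ of $T$. This defines a forest on $H$. Its roots are the heavy members and the members of the groups of size at least two.

Call the partition into groups, together with the forest, a *certificate*. Distinct groups use distinct observations, so at most $r_1$ observations are involved. All the others must satisfy $f_a(S_j)=0$. Since $w(a)<1/2$, a given certificate has probability at most

$$2^{r_1}e^{-nw(a)}\prod_{\text{groups }G,\ |G|\ge2}n\,\mathbb P\Bigl(\bigcup G\subseteq S\Bigr)\prod_{\text{singletons }\{T\}}n\,\mathbb P(T\cup T^*\subseteq S). \tag{11}$$

*Step 4: summation.* Fix $b$ and put $y=2qe^{1-\lambda}$. Insert (10) into (11), and sum over the coefficients of the light members. The prefactor is then at most $y^{r_1}e^{-c\lambda^{1/D}r_2}$, so each light member carries a factor $y$.

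Give each non-root vertex $T$ of a tree the weight $y\,n\,\mathbb P(T\cup T^*\subseteq S)$, and give the tree the product of these weights. Let $\phi_t$ be the total weight of the trees of $D$-sets with a given root and height at most $t$. For every $T^*$,

$$\sum_Tn\,\mathbb P(T\cup T^*\subseteq S)=\lambda L.$$

Summing over the set of children of the root gives $\phi_{t+1}\le\exp(y\lambda L\phi_t)$. As $\phi_0=1$ and $y\lambda L\to0$, we have $\phi_t\le2$ for all $t$. The sum over forests therefore costs at most a factor of two per root.

Next, $\sum_{|G|=r}\mathbb P(\bigcup G\subseteq S)=\binom Lr$, where $G$ ranges over all families of $r$ distinct $D$-sets. The sum over the groups of size at least two is consequently at most

$$\prod_{|G|\ge2}\Bigl\{1+(2y)^{|G|}n\,\mathbb P\Bigl(\bigcup G\subseteq S\Bigr)\Bigr\}\le\exp\Bigl\{n\sum_{r\ge2}\binom Lr(2y)^r\Bigr\}\le e^{4nL^2y^2}.$$

Finally, summing over $b$ with Step 2 yields

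$$\mathbb EX_n\le e^{4nL^2y^2}\sum_{r_2\ge0}\bigl(2\lambda^Ce^{-c\lambda^{1/D}}\bigr)^{r_2}=(1+o(1))\,e^{4nL^2y^2}.$$

The lemma follows because $nL^2\le2p\lambda^2$ and $q^2=o(\lambda)$. ∎

### B.3 Few coefficient vectors are biased

Write $e_q(t)=\exp(2\pi it/q)$.

**Lemma B.3 (Biased vectors).** *Suppose that $k\to\infty$ and $q=O(\log k)$. For every fixed $\kappa>0$, the number of $a\in\mathbb F_q^p$ with $|\mathbb Ee_q(f_a(S))|\ge k^{-\kappa}$ is at most $e^{o(p)}$.*

*Proof. Step 1: tensors.* Let $F\in\mathbb F_q^{I_1\times\dots\times I_r}$, where each $|I_j|\le d$, and regard $F$ as a multilinear form. Let $\xi^1,\dots,\xi^r$ be independent vectors with independent entries, each entry being the difference of two independent Bernoulli($\alpha$) variables. Define

$$\beta(F)=\mathbb Ee_q\bigl(F(\xi^1,\dots,\xi^r)\bigr).$$

We claim that, for fixed $r$ and $\kappa$,

$$\log\#\{F:\beta(F)\ge k^{-\kappa}\}\le d^rk^{-1+o(1)}. \tag{12}$$

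Put $\eta=k^{-\kappa}$ and $v=q^2\alpha^{-1}\log(2/\eta)=dk^{-1+o(1)}$. For $u\in I_1$, let $F_u$ be the corresponding slice of $F$, and let $V_u=F_u(\xi^2,\dots,\xi^r)$. A single entry $\xi$ satisfies, for $t\ne0$,

$$0\le\mathbb Ee_q(t\xi)=1-4\alpha(1-\alpha)\sin^2(\pi t/q)\le e^{-\alpha/q^2}.$$

Integrating over $\xi^1$ shows that $\beta(F)\ge0$. It also shows that $\beta(F)\ge\eta$ implies $\mathbb P(\mathcal B)\ge\eta/2$, where $\mathcal B$ is the event that at most $v$ of the $V_u$ are nonzero.

For $r=1$, the $V_u$ are the entries of $F$. There are at most $(eqd/v)^v$ vectors with at most $v$ nonzero entries, which proves (12) in this case.

For $r\ge2$, put $\ell=\lceil\log_2(8/\eta)\rceil$. Call $u$ *ordinary* if $\mathbb P(V_u\ne0\mid\mathcal B)\le1/(2\ell)$. By Markov's inequality, at most $2\ell v$ indices are not ordinary. For any set $U$ of $\ell$ ordinary indices,

$$\frac\eta4\le\mathbb P(V_u=0\text{ for all }u\in U)=q^{-\ell}\sum_{t\in\mathbb F_q^U}\beta\Bigl(\sum_{u\in U}t_uF_u\Bigr).$$

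Since $q^{-\ell}\le\eta/8$, some nontrivial combination of these slices has $\beta\ge\eta/8$.

Choose a maximal set $U_0$ of ordinary indices that admits no such combination. Then $|U_0|<\ell$. By maximality, every other ordinary slice is a linear combination of the slices in $U_0$ and of one tensor of order $r-1$ with $\beta\ge\eta/8\ge k^{-\kappa-1}$.

We can thus specify $F$ by classifying its indices, listing the non-ordinary slices and those in $U_0$, and describing each remaining slice in this form. By induction on $r$, the logarithm of the number of choices is at most

$$d\log3+(2\ell v+\ell)d^{r-1}\log q+d\bigl(\ell\log q+d^{r-1}k^{-1+o(1)}\bigr).$$

Since $k\le d$ and $r\ge2$, this proves (12).

*Step 2: removing the cardinality constraint.* Let $R$ contain each item independently with probability $\alpha$. The variable $|R|$ has mode $k$, and $\mathbb P(|R|<2k)\ge1/2$. Hence $\mathbb P(|R|=k)\ge1/(4k)$. Using

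$$\mathbf 1_{\{|R|=k\}}=\int_0^1e^{2\pi it(|R|-k)}\,dt,$$

we find, for every $a$ counted in the lemma, a real $t$ such that

$$\bigl|\mathbb E\bigl[e_q(f_a(R))\,e^{2\pi it|R|}\bigr]\bigr|\ge k^{-\kappa-1}/4. \tag{13}$$

If $D=1$, the square of the left side is

$$\prod_u\bigl\{1-4\alpha(1-\alpha)\sin^2\bigl(\pi(t+a_u/q)\bigr)\bigr\}.$$

For all residues $a_u$ except possibly one, $t+a_u/q$ is at distance at least $1/(2q)$ from $\mathbb Z$, and the factor is at most $e^{-\alpha/q^2}$. So $a$ is constant outside a set of at most $dk^{-1+o(1)}$ items. There are $e^{o(d)}$ such vectors.

*Step 3: orders $D\ge2$.* Partition $[d]$ into $s=\lceil k^{1/(2D)}\rceil$ fixed blocks of size at most $2d/s$. Choose $D$ of the blocks, and let $F$ be the tensor with entries $a_{\{i_1,\dots,i_D\}}$, where $i_j$ ranges over the $j$th chosen block.

Condition on the part of $R$ outside these blocks. The function averaged in (13) becomes a function $\Phi$ of $D$ independent blocks of indicators. Applying Cauchy–Schwarz once in each block gives the box inequality

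$$|\mathbb E\Phi|^{2^D}\le\mathbb E\prod_{\omega\in\{0,1\}^D}\mathcal C^{|\omega|}\Phi(x^{1,\omega_1},\dots,x^{D,\omega_D}).$$

Here $\mathcal C$ is complex conjugation, and $x^{j,0},x^{j,1}$ are independent copies of the $j$th block.

In this product, every monomial that misses one of the blocks cancels. Since $D\ge2$, the phase $t|R|$ cancels too. The right side is therefore $\beta(F)$, and (13) gives $\beta(F)\ge(k^{-\kappa-1}/4)^{2^D}$.

We apply (12) to each of the at most $s^D=O(\sqrt k)$ tensors obtained in this way. They determine all entries of $a$ except those indexed by sets with two items in one block. There are at most $2d^D/s$ such entries. The logarithm of the number of possible $a$ is thus at most

$$d^Dk^{-1/2+o(1)}+\frac{2d^D\log q}{s}=o(p).\qquad∎$$

### B.4 Vectors of large weight

Let $\mathcal L=\{a\in\mathcal W:w(a)\ge\delta'\}$.

**Lemma B.4 (Large weights).** *We have*

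$$\mathbb E|K_n\cap\mathcal L|=\sum_{a\in\mathcal L}(1-w(a))^n=O\bigl(q^{(p_D-n)_+}\bigr).$$

*Proof.* If $\delta'n\ge p\log q$, the sum is at most $q^pe^{-\delta'n}\le1$. We may therefore assume that $n/p=O(\log q)$. Then $L=\lambda p/n\ge c\lambda/\log q$. It follows that $k\to\infty$ and $q=O(\log k)$, so Lemma B.3 applies.

Write

$$1-w(a)=\frac{1+z(a)}q,\qquad z(a)=\sum_{t\ne0}\mathbb Ee_q(tf_a(S))\in\mathbb R.$$

If $|z(a)|>L^{-3}$, some nonzero multiple of $a$ satisfies the condition of Lemma B.3 with $\kappa=3D+1$. Such vectors contribute at most $qe^{o(p)}e^{-\delta'p/2}=o(1)$ to the sum.

The other vectors contribute at most

$$q^{p_D-n}\,\mathbb E_a\bigl[e^{nz(a)}\mathbf 1_{\{|z(a)|\le L^{-3}\}}\bigr],$$

where $a$ is uniform on $\mathcal W$. Put $J=6nL^{-3}$. For $|x|\le J/6$, the terms of order $j>J$ in the series of $\cosh x$ are at most $(e/6)^j$. Hence

$$e^x\le2\cosh x\le3+2\sum_{2\le j\le J,\ j\text{ even}}\frac{x^j}{j!}.$$

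The right side is nonnegative for all real $x$, so it suffices to prove that

$$\sum_{2\le j\le J,\ j\text{ even}}\frac{n^j}{j!}\,\mathbb E_az(a)^j=o(1). \tag{14}$$

Let $h(S)\in\mathbb F_q^p$ be the indicator vector of the $D$-subsets of $S$. By orthogonality of characters,

$$\mathbb E_az(a)^j=\sum_{t_1,\dots,t_j\ne0}\mathbb P\Bigl(\sum_{i\le j}t_ih(S_i)\text{ is a constant vector}\Bigr).$$

For $j\le J$, the quantity $u=jL/p$ is at most $6(n/p)L^{-2}=o(1)$. Some $D$-set is therefore uncovered by $S_1,\dots,S_j$, and the constant must be zero. Thus no $D$-set is covered exactly once, and at most $jL/2$ sets are covered in all.

Call $i$ *redundant* if at least a quarter of the $D$-subsets of $S_i$ were covered earlier. Among the $jL$ incidences, at least half are repeats. At least $j/3$ indices must therefore be redundant.

To bound the probability of this, condition on $S_1,\dots,S_{i-1}$. Choose successively six disjoint uniform $D$-subsets of $S_i$. At each step, the earlier choices exclude at most $5D^2L/k\le L/8$ candidates. If $i$ is redundant, all six were therefore covered earlier with probability at least $8^{-6}$.

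When we also average over $S_i$, each choice is uniform among the $D$-subsets of $[d]$ that avoid the earlier choices. There are at least $p/2$ of these, so all six were covered earlier with probability at most $(2u)^6$. Comparing the two estimates gives

$$\mathbb P(i\text{ is redundant}\mid S_1,\dots,S_{i-1})\le(16u)^6.$$

A union bound over the set of redundant indices now yields $\mathbb E_az(a)^j\le q^j2^j(16u)^{2j}$. Using $j!\ge(j/e)^j$ and $j\le J$, the $j$th term of (14) is at most

$$\Bigl(\frac{512e\,qnjL^2}{p^2}\Bigr)^j\le\Bigl(\frac{Cq(n/p)^2}{L}\Bigr)^j.$$

The expression in parentheses tends to zero, because $L\ge k$, $q=O(\log k)$ and $n/p=O(\log q)$. This proves (14). ∎

## C Proofs of the sharpness results

### C.1 Proof of Theorem 5.1

Suppose first that $n\ge p/2$. Then $\lambda_n\ge L/2$, so $\lambda_n\to\infty$ and Section B applies.

Let $a\in K_n\setminus\mathcal L$, and set its uncovered coordinates to zero. This does not change its values on the sample. By Lemma B.1, the resulting vector has weight less than $\delta$, so it is counted by $X_n$. Each such vector comes from at most $q^{(M_n-1)_+}$ elements of $\mathcal W$. Therefore

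$$q^{\Delta_n}\le|K_n|\le q^{(M_n-1)_+}X_n+|K_n\cap\mathcal L|.$$

Dividing by $q^{\Delta_n^0}$ gives

$$q^{\Delta_n-\Delta_n^0}\le X_n+q^{-(p_D-n)_+}|K_n\cap\mathcal L|.$$

By Jensen's inequality and Lemma B.4,

$$\mathbb E(\Delta_n-\Delta_n^0)\le\frac{\log\mathbb EX_n+O(1)}{\log q}.$$

Lemma B.2 and $q\to\infty$ now give (6).

To deduce (5), we check that $p\lambda_n^3e^{-2\lambda_n}=O(1+\mathbb E\Delta_n^0)$. If $\theta\le1/4$, this follows from

$$1+\mathbb E\Delta_n^0\ge\mathbb EM_n=p(1-\theta)^n\ge pe^{-4\lambda_n/3}.$$

If $\theta>1/4$, then $\lambda_n\ge p/8$ and $p\lambda_n^3e^{-2\lambda_n}\to0$.

Suppose finally that $n<p/2$, so that $L\to\infty$. Put $n'=\lceil p/2\rceil$. Each observation lowers $\Delta_n$ by at most one, so $\Delta_n-(p_D-n)$ is nondecreasing in $n$. Applying (6) at $n'$ gives

$$\mathbb E(\Delta_n-\Delta_n^0)\le\mathbb E\{\Delta_{n'}-(p_D-n')\}\le\mathbb EM_{n'}+o(p)=o(p).$$

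As $\Delta_n^0\ge p/2-1$, this proves (5). ∎

### C.2 Proof of Theorem 5.2

*Parts 1 and 2.* We first prove the following claim.

> If $n_1\ge p/2$ and $\lambda:=\lambda_{n_1}\ge\frac{1+\varepsilon}2\log p$, then with high probability $\Delta_n=\Delta_n^0$ for all $n\ge n_1$.

Choose $q$ as in (9) for the sample size $n_1$. We show that three events hold with high probability.

First, Lemma B.2 gives $\mathbb EX_{n_1}=1+o(1)$. Hence $X_{n_1}=1$ with high probability.

Second, with high probability no observation after time $n_1$ covers two previously uncovered sets. Indeed, by (8), the expected number of such pairs is at most

$$L^2\sum_{j\ge n_1}\{1-(2-\alpha)\theta\}^j\le pLe^{-(2-\alpha)\lambda}\le2p\lambda e^{-(2-\alpha)\lambda}.$$

If $\alpha\le\varepsilon/2$, this tends to zero because $(2-\varepsilon/2)(1+\varepsilon)/2>1$. If $\alpha>\varepsilon/2$, it tends to zero because $\lambda$ is then at least a constant multiple of $p$.

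Third, for $a\in\mathcal L$ with $w(a)<1$, define

$$c_a=\max_{n\ge n_1}q^{-(p_D-n)_+}(1-w(a))^n.$$

The expression being maximized is log-linear in $n$ up to $p_D$, and decreasing afterwards. Its maximum is attained at $n_1$ or at $\max\{n_1,p_D\}$. Lemma B.4, applied at these two sample sizes, gives $\sum_ac_a=O(1)$. The process

$$\mathcal M_n=\sum_ac_a(1-w(a))^{-n}\,\mathbf 1_{\{a\in K_n\}}$$

is a nonnegative martingale with mean $\sum_ac_a$. By the maximal inequality, $\sup_n\mathcal M_n<q-1$ with probability $1-O(1/q)$. Vectors with $w(a)=1$ never belong to $K_n$ for $n\ge1$, so

$$q^{-(p_D-n)_+}|K_n\cap\mathcal L|\le\mathcal M_n\qquad\text{for all }n\ge n_1.$$

Assume that all three events occur. Let $n\ge n_1$ and $a\in K_n\setminus\mathcal L$. As in Section C.1, the restriction of $a$ to the sets covered at time $n_1$ is counted by $X_{n_1}$, and is therefore zero.

Each later observation $S_j$, $j\le n$, covers at most one new set $T$. If it covers one, then inductively $a_T=f_a(S_j)=0$. Thus $a$ is supported on the sets that are still uncovered at time $n$. This gives $|K_n\setminus\mathcal L|\le q^{(M_n-1)_+}$, and hence

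$$q^{\Delta_n-\Delta_n^0}\le1+\mathcal M_n<q.$$

The exponent is a nonnegative integer, so it is zero. This proves the claim.

If $L<(\frac12+\varepsilon)\log p$, let $n_1$ be the first sample size with $\lambda_{n_1}\ge(\frac12+\varepsilon)\log p$. Then $n_1\ge p$, and the claim proves part 1.

If $L\ge(\frac12+\varepsilon)\log p$, apply the claim with $n_1=\lceil(1-\varepsilon/2)p\rceil$. Since $\mathbb EM_{n_1}\le\sqrt p$, with high probability $\Delta_{n_1}=\Delta_{n_1}^0=p_D-n_1$. Every one of the first $n_1$ observations must then have lowered the deficiency by one. Hence $\Delta_n=p_D-n\le\Delta_n^0$ for all $n\le n_1$, and (2) gives equality. This proves part 2 and the remaining case of part 1.

*Part 3.* Here $L\le2\lambda_n=O(\log p)$. Consequently $\alpha\lambda_n\to0$ and $\theta\lambda_n\to0$, and

$$\mathbb EZ_n\ge(1-o(1))\,ne^{-2\lambda_n}\to\infty.$$

Two indices can both be solitary only if their four attached sets are distinct and are avoided by the other $n-2$ observations. By (8),

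$$\mathbb E[Z_n(Z_n-1)]\le n^2(1-4\theta+6\alpha\theta)^{n-2}\le(1+o(1))\,n^2e^{-4\lambda_n}.$$

The second moment inequality shows that $Z_n>0$ with high probability. Since $n\ge p_D$, Proposition 4.1 gives $\Delta_n\ge\Delta_n^0+Z_n$. ∎

### C.3 Proof of Corollary 5.3

We first record the law of $M_n$ when $L=O(\log p)$. In this case $\theta\to0$ and $\alpha\log p\to0$. If $\mu_n\to\mu\in(0,\infty)$, then (8) shows that the $j$th factorial moment of $M_n$ is

$$(1+o(1))\,p^j\{1-j\theta+O(\alpha\theta)\}^n\to\mu^j.$$

Thus $M_n$ converges in law to a Poisson variable with mean $\mu$. If $\mu_n\to\infty$, we compare with later sample sizes at which the limit $\mu$ is finite but arbitrarily large. As $M_n$ is nonincreasing in $n$, it tends to infinity in probability.

*Part 1.* The sequence $\Delta_n^0$ first vanishes at $\max\{p_D,\tau_{\rm cov}\}$. If $L\ge\frac23\log p$, the assertion follows from part 2 of Theorem 5.2.

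Otherwise, let $n_1$ be the first sample size with $\lambda_{n_1}\ge\frac23\log p$. Then $\mu_{n_1}\to\infty$, so $\tau_{\rm cov}>n_1$ with high probability. Inequality (2) and part 1 of Theorem 5.2 give the assertion.

*Part 2.* By part 1, $\mathbb P(\Delta_n=0)=\mathbb P(M_n\le1)+o(1)$ uniformly over $n\ge p_D$. It suffices to consider sequences along which $\mu_n$ converges in $[0,\infty]$. If the limit is zero, we use $\mathbb EM_n\le\mu_n$. Otherwise $L\le2\lambda_n=O(\log p)$, and the preceding limits apply.

*Part 3.* We have $\log\mu_{p_D}=\log p-L+\theta$, so part 2 shows that the first two statements are equivalent.

Since $\Delta_n$ is nonincreasing and $\Delta_n-(p_D-n)$ is nondecreasing, the supremum in the third statement equals $\mathbb E\Delta_{p_D}$. If it tends to zero, then $\tau=p_D$ with high probability. Conversely, if $L-\log p\to\infty$, then $\mathbb E\Delta_{p_D}^0\le\mu_{p_D}\to0$, and (5) gives $\mathbb E\Delta_{p_D}\to0$. ∎
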